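# Asymptotically tight bounds for the reoptimization of metric maximum traveling salesman's tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longest tour of a symmetric metric instance of the traveling salesman problem is known, and $k$ nodes are then inserted, or $k$ nodes are deleted. Let $n$ be the number of nodes common to both instances. We show that ratio $1-2k/n$ is achieved by Best Insertion in the first case, and by at most $k$ exchanges of two edges in the second. Our main result is that the constant 2 is best possible. For every $\varepsilon>0$ and every polynomial-time computable $k=k(n)$ with $1\le k=o(n)$, neither problem is approximable within $1-(2-\varepsilon)k/n$ unless **P** = **NP**, even with distances 1 and 2. Both problems have a PTAS when $k=o(n)$, and none when $k$ is proportional to $n$ unless **P** = **NP**. When $n^{\gamma}\le k\le n^{1-\gamma}$ for a fixed $\gamma>0$, the constant 2 cannot be improved by any polynomial-size information about the initial instance, unless **NP** ⊆ **P**/poly.

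## 1 Introduction

The maximum traveling salesman problem (MaxTSP) asks for a longest tour in a complete weighted graph. Its metric case is approximable within 7/8 [13, 14], and it has no PTAS unless **P** = **NP**, even with distances 1 and 2 [18]. In *reoptimization*, the algorithm also receives an optimum tour of a nearby instance. For the minimization problem, this setting was studied in [1] for node modifications and in [4] for edge modifications. Surveys are given in [2, 6].

Ausiello, Escoffier, Monnot and Paschos [3] introduced the problems MaxTSP+$k$ and MaxTSP−$k$, in which $k$ nodes are inserted or deleted. For metric MaxTSP+$k$, they proved that iterating Best Insertion gives ratio $1-O(k/\sqrt n)$, and hence a PTAS when $k=o(\sqrt n)$. For the deletion of one node, they proved that taking the shortcut has tight ratio 1/2, and suggested that the old optimum may be of little use. To our knowledge, these guarantees have not been improved other than by solving the new instance from scratch, and the only lower bound recorded for general algorithms is **NP**-hardness.

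In this paper we determine how far these results can be improved. We first prove that both metric problems are approximable within $1-2k/n$, which exceeds 7/8 whenever $k<n/16$. Our main result is a matching lower bound. There is a constant $c$ such that, for every $\eta>0$ and every polynomial-time computable $k=k(n)$ with $1\le k\le n/c$, neither problem is approximable within

$$1-\frac{2k}{n+c\,(k+n^{\eta})}$$

unless **P** = **NP**. Under this assumption, the smallest relative error attainable for such $k=o(n)$ is therefore asymptotic to $2k/n$, for insertions and deletions alike. In particular, no polynomial algorithm improves on Best Insertion to first order.

For $n^\gamma\le k\le n^{1-\gamma}$, we also prove that the constant 2 is optimal on a single initial instance of each size. In this range, unlimited preprocessing with polynomial-size output does not improve the constant, unless **NP** ⊆ **P**/poly. The closest earlier results concern TSP reoptimization when all optimum tours are known [5], and the exact solution of modified instances with polynomial-size hints [15]. See [10] for hardness of approximation with preprocessing in constraint satisfaction.

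Hiding a hard instance behind a known solution is an idea of Papadimitriou and Steiglitz [16], also used in [1, 3]. To obtain the constant 2 in this way, the reduction must lose nothing: each modified node has to create a gap of two units, while using only a constant number of other nodes when $k$ is large. We achieve this with an expander and an exact count of the paths in a gadget of Garey and Johnson [12].

Section 2 gives the definitions. Sections 3 and 4 analyze the algorithms for insertions and deletions. The lower bounds are in Section 5, and Section 6 concludes. The proof of one combinatorial lemma is deferred to the appendix.

## 2 Preliminaries

Distances $d$ are symmetric and nonnegative, with $d(v,v)=0$, and they satisfy the triangle inequality. We write $d(T)$ for the length of a tour or path $T$, and $opt(W)$ for the length of a longest tour on a node set $W$. Throughout, $V$ is a set of $n\ge3$ nodes and $X$ is a set of $k\ge1$ further nodes.

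**Definition 1 (MaxTSP+$k$, MaxTSP−$k$).** *In both problems the distances on $V\cup X$ are given. In MaxTSP+$k$, we receive an optimum tour $T^*_n$ on $V$ and seek a longest tour on $V\cup X$. In MaxTSP−$k$, we receive an optimum tour $T^*_{n+k}$ on $V\cup X$ and seek a longest tour on $V$.*

The instance whose optimum is given is *initial*, and the other is *final*. The number $k$ may depend on $n$. In the lower bounds, $k(n)$ is assumed computable in time polynomial in $n$. There, the conditions on $k$ and the guarantees of the algorithms need only hold for all large $n$.

As in [3], we use the mean distance $\mu(x)=\frac1n\sum_{v\in V}d(x,v)$ from a node $x$ to $V$. Averaging the triangle inequality over $V$ gives

$$d(x,y)\le\mu(x)+\mu(y)\qquad\text{for all }x,y\in V\cup X. \tag{1}$$

**Definition 2 (Best Insertion).** *To insert a node $x$ in a tour, choose a tour edge $(u,v)$ maximizing $d(u,x)+d(x,v)-d(u,v)$, and replace it by $(u,x)$ and $(x,v)$. Iterated Best Insertion inserts the nodes of $X$ in this way, in any order.*

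For deletions we use tours on $V$ in which some edges are *marked*. The *value* of an edge $(u,v)$ is $\mu(u)+\mu(v)$ if it is marked, and $d(u,v)$ otherwise. The value $\Phi$ of a tour is the sum of the values of its edges.

**Definition 3 (Best Reconnection).** *Shortcut $T^*_{n+k}$ to a tour on $V$, and mark the edges so created. While a marked edge $(a,b)$ remains, orient the tour from $a$ to $b$ and consider the following $n$ moves:*

- *unmark $(a,b)$;*
- *for one of the $n-1$ other edges $(u,v)$, oriented from $u$ to $v$, replace $(a,b)$ and $(u,v)$ by unmarked edges $(a,u)$ and $(b,v)$.*

*Apply a move that gives the largest value $\Phi$.*

A move of the second kind is a usual 2-exchange. If the two edges are adjacent, it just unmarks both. Every move yields a tour with fewer marked edges.

Our examples have distances 1 and 2, so they are metric. Such an instance is described by its *heavy graph* $H$, formed by the edges of length 2. A *linear forest* is a union of node-disjoint paths, and $\lambda(H)$ denotes the largest number of edges of a linear forest in $H$. If $H$ has $N\ge 3$ nodes, one of which is isolated, then

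$$\text{a longest tour has length } N+\lambda(H). \tag{2}$$

Indeed, the heavy edges of any tour then form a linear forest, and any linear forest extends to a tour.

## 3 Reoptimizing under node insertions

In this section, we show that the relative error of Iterated Best Insertion is at most $2k/(n+k-1)$, and that it can reach $2k/(n+7k)$ when $n\ge 6k$.

### 3.1 One node insertion

**Lemma 1.** *Let $T$ be a tour on $V$ with $d(T)\ge\rho\cdot opt(V)$, where $0\le\rho\le1$. Best Insertion of a node $x$ gives a tour $T'$ with $d(T')\ge\rho\,(1-2/n)\,opt(V\cup\{x\})$.*

*Proof.* As in [3], summing over the $n$ possible insertions gives

$$n\,d(T')\ge(n-1)\,d(T)+2n\mu(x). \tag{3}$$

Let $(x,w_1,\dots,w_n)$ be an optimum tour on $V\cup\{x\}$, let $L$ be its length, and let $P$ be the path $(w_1,\dots,w_n)$. For $1\le i<n$, the sequence $(w_1,\dots,w_i,w_n,w_{n-1},\dots,w_{i+1})$ is a tour on $V$. Thus

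$$d(P)-d(w_i,w_{i+1})+d(w_i,w_n)+d(w_{i+1},w_1)\le opt(V).$$

The triangle inequality gives $d(x,w_n)\le d(x,w_i)+d(w_i,w_n)$ and $d(x,w_1)\le d(x,w_{i+1})+d(w_{i+1},w_1)$. Since $L=d(P)+d(x,w_1)+d(x,w_n)$, we get

$$L\le opt(V)+d(w_i,w_{i+1})+d(x,w_i)+d(x,w_{i+1}).$$

Summing over $i=1,\dots,n-1$ and using $d(P)\le L$, we obtain

$$(n-2)L\le(n-1)\,opt(V)+2n\mu(x). \tag{4}$$

The right side of (3) is at least $\rho$ times the right side of (4), and the result follows. □

### 3.2 $k$ node insertions

**Theorem 1.** *For metric MaxTSP+$k$, Iterated Best Insertion achieves ratio $1-\frac{2k}{n+k-1}\ge 1-\frac{2k}{n}$.*

*Proof.* Put $N=n+k-1$. Applying Lemma 1 $k$ times gives the ratio

$$\prod_{j=n}^{N}\frac{j-2}{j}=\frac{(N-k)(N-k-1)}{N(N-1)}=1-\frac{2k}{N}+\frac{k(k-1)}{N(N-1)}. \qquad\square$$

The next example needs no complexity assumption, and applies to every insertion rule.

**Proposition 1.** *For $n\ge6k$, there is an instance of MaxTSP+$k$ with distances 1 and 2 on which every tour that keeps the cyclic order of $T^*_n$ has ratio at most $1-\frac{2k}{n+7k}$.*

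*Proof.* The initial heavy graph consists of $2k$ disjoint triangles and $n-6k$ isolated nodes. Choose an *apex* in each triangle. A tour uses at most two edges of each triangle. Hence a tour that visits each triangle consecutively, with the apex in the middle, is optimum. Take such a tour as $T^*_n$.

The $j$th new node has heavy edges only to the apexes of triangles $2j-1$ and $2j$. These seven nodes carry a path of six heavy edges, so the final optimum is at least $n+7k$.

In a tour that keeps the order of $T^*_n$, the two other nodes of a triangle are not adjacent. Every heavy edge of such a tour therefore contains an apex. There are at most $4k$ of these edges, and the tour has length at most $n+5k$. □

## 4 Node deletions

Taking the shortcut can lose almost half of the optimum [3]. We show that one 2-exchange per deleted node reduces the relative error to $2k/n$.

**Theorem 2.** *For metric MaxTSP−$k$ with $k\le n$, Best Reconnection runs in time $O(kn)$ and achieves ratio $\left(1-\frac kn\right)^2\ge 1-\frac{2k}{n+k/2}$.*

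*Proof.* The nodes of $X$ form $q\le k$ maximal subpaths $P_1,\dots,P_q$ of $T^*_{n+k}$. Let $y_j,y'_j$ be the ends of $P_j$, possibly equal, and let $a_j,b_j\in V$ be their respective neighbors in the tour. The marked edges are initially the $q$ edges $(a_j,b_j)$. Let $\Phi_0$ be the initial value, and put

$$W=\sum_{j=1}^q\big(d(P_j)+\mu(y_j)+\mu(y'_j)\big).$$

Applying (1) to the edges $(a_j,y_j)$ and $(y'_j,b_j)$ gives

$$d(T^*_{n+k})\le\Phi_0+W. \tag{5}$$

Now orient an optimum tour on $V$, and number its edges $f_0,\dots,f_{n-1}$. For $0\le s<n$, build a tour on $V\cup X$ by inserting each $P_j$, directed from $y_j$ to $y'_j$, in the edge $f_{(s+j)\bmod n}$. As $s$ varies, each edge $f_i$ is removed $q$ times. Each node of $V$ precedes $y_j$ once and follows $y'_j$ once. Averaging over $s$ gives

$$d(T^*_{n+k})\ge(1-q/n)\,opt(V)+W. \tag{6}$$

By (5) and (6), $\Phi_0\ge(1-q/n)\,opt(V)$.

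Consider one round of the algorithm, with current value $\Phi$ and marked edge $(a,b)$. Put $\omega=\mu(a)+\mu(b)$. Over the $n-1$ exchanges, $u$ ranges over $V\setminus\{a\}$ and $v$ ranges over $V\setminus\{b\}$. The added edges thus have total length $n\omega$. The removed edges have total value $(n-1)\omega+(\Phi-\omega)$. The remaining move changes the value by $d(a,b)-\omega$.

The $n$ changes therefore sum to $\omega+d(a,b)-\Phi\ge-\Phi$, and the best move leaves a value of at least $(1-1/n)\Phi$.

After at most $q$ rounds no edge is marked, and the value of the tour is its length. This length is at least

$$(1-1/n)^q\,(1-q/n)\,opt(V)\ge(1-k/n)^2\,opt(V).$$

The algorithm needs $\mu$ only at the ends of marked edges, and each round takes time $O(n)$. □

Lemma 1 accepts an approximate tour, so the two rules can be combined. After $k_1$ deletions and $k_2$ insertions, with $n$ nodes in common, they give ratio $1-2(k_1+k_2)/n$. Note also that both proofs bound the average move. The same ratios thus hold in expectation if every move is chosen uniformly at random, without reading any distance.

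## 5 Lower bounds for polynomial algorithms

We now show that the constant 2 in Theorems 1 and 2 cannot be improved. Section 5.1 reduces a question on independent sets to both problems, with no loss. Section 5.2 proves the main theorem, and Section 5.3 treats a fixed initial instance.

We use two known results. The first is a form of the PCP theorem.

**Fact 1 ([8]).** *Consider CNF formulas in which each clause contains three distinct variables and each variable occurs in five clauses. For some constant $\delta\in(0,1)$, it is **NP**-hard to distinguish the satisfiable ones from those in which every assignment satisfies at most a fraction $1-\delta$ of the clauses.*

From now on, *formula* means a formula of this form. Formulas of the second kind are called *$\delta$-unsatisfiable*.

**Fact 2 (see [7]).** *There are constants $D$ and $h>0$ such that, for every $m$, one can build in time polynomial in $m$ a $D$-regular multigraph $R_m$ on $\{1,\dots,m\}$ in which at least $h\min\{|S|,m-|S|\}$ edges leave each set $S$.*

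### 5.1 From independent sets to tours

For a graph $G$, let $\alpha(G)$ be the size of a maximum independent set and $\tau(G)$ the size of a minimum vertex cover. For a set $Z$ of $k$ vertices, put

$$\Delta(G,Z)=\alpha(G)-\alpha(G-Z).$$

Clearly $0\le\Delta(G,Z)\le k$. Since vertex covers are the complements of independent sets,

$$\tau(G-Z)=\tau(G)-k+\Delta(G,Z). \tag{7}$$

The following lemma is proved in the appendix.

**Lemma 2.** *Let $G$ have $e$ edges and no isolated vertex. For each set $Y$ of vertices of $G$, one can build in polynomial time a graph $H(G,Y)$ such that:*

1. *$H(G,Y)$ has $24e$ nodes that do not depend on $Y$, and one further node $x_y$ for each $y\in Y$. Deleting $x_y$ gives $H(G,Y\setminus\{y\})$.*
2. *$\lambda(H(G,Y))=24e-2\tau(G-Y)$.*
3. *A minimum vertex cover of $G-Y$ yields a maximum linear forest of $H(G,Y)$ in polynomial time.*

**Lemma 3.** *Suppose we are given a graph $G$ with $e$ edges and no isolated vertex, a maximum independent set of $G$, a set $Z$ of $k$ vertices, and an integer $n\ge75e$. For each of MaxTSP+$k$ and MaxTSP−$k$, one can build in time polynomial in $n$ an instance with distances 1 and 2, and a positive integer $M\le n+72e$, such that the final optimum is*

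$$M-2\Delta(G,Z).$$

*The initial instance and its given optimum tour depend on $Z$ only through $k$.*

*Proof.* The graph $G$ has at most $2e$ vertices, and we know a minimum vertex cover of it.

*Insertions.* The initial heavy graph is $H(G,\emptyset)$, padded with isolated nodes to $n$ nodes. Lemma 2 and (2) provide an optimum tour. We insert the nodes $x_z$ for $z\in Z$, obtaining $H(G,Z)$ with the same padding. By (2) and (7), the final optimum is

$$n+k+24e-2\tau(G-Z)=M-2\Delta(G,Z),$$

where $M=n+3k+24e-2\tau(G)\le n+30e$.

*Deletions.* Obtain $G'$ from $G$ by attaching a new leaf $u'$ to every vertex $u$, and let $Y$ be the set of these leaves. The graph $G'$ has $e'\le3e$ edges, so $H(G',Y)$ has at most $74e<n$ nodes. Pad it with isolated nodes to $n+k$ nodes, and take the result as the initial heavy graph. Since $G'-Y=G$, Lemma 2 and (2) again provide an optimum tour.

Let $Z'=\{z':z\in Z\}$. We delete the nodes $x_{z'}$ for $z'\in Z'$, obtaining $H(G',Y\setminus Z')$ with the same padding. The graph $G'-(Y\setminus Z')$ is $G$ with a leaf attached to each vertex of $Z$. Some minimum vertex cover of it contains $Z$, so its cover number is $k+\tau(G-Z)=\tau(G)+\Delta(G,Z)$. The final optimum is therefore $M-2\Delta(G,Z)$, where $M=n+24e'-2\tau(G)\le n+72e$. □

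### 5.2 The threshold

The next lemma separates the two extreme values $\Delta=0$ and $\Delta=k$ in a graph of linear size. The use of expanders to enforce consistency with bounded degree goes back to [17].

**Lemma 4.** *There is an integer constant $c_0$ with the following property. From a formula $\varphi$ with $m$ clauses and an integer $1\le k\le m$, one can build in polynomial time a graph $G$ with at most $c_0m$ edges and no isolated vertex, a maximum independent set of $G$, and a set $Z$ of $k$ vertices, such that:*

- *if $\varphi$ is satisfiable, then $\Delta(G,Z)=0$;*
- *if $\varphi$ is $\delta$-unsatisfiable, then $\Delta(G,Z)=k$.*

*Proof.* Put $B=1+\lceil D/(h\delta)\rceil$. For each clause $i$, create four groups of $B$ vertices: a group $U_i$, and a group $A_{i,\ell}$ for each literal $\ell$ of the clause. There are no edges inside a group. We put all possible edges between:

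- any two of the four groups of the same clause;
- $A_{i,\ell}$ and $A_{j,\ell'}$, when $\ell$ and $\ell'$ are opposite literals;
- $A_{i,\ell}$ and $U_j$, when $i$ and $j$ are adjacent in $R_m$.

There are $4Bm$ vertices, and their degrees are positive and bounded by a constant. This gives $c_0$.

An independent set meets at most one group of each clause, and $U_1\cup\dots\cup U_m$ is independent. Hence this union is a maximum independent set, and $\alpha(G)=Bm$. Let $Z$ consist of one vertex from each of $U_1,\dots,U_k$.

If $\varphi$ is satisfiable, fix a satisfying assignment and choose a true literal in each clause. The corresponding groups form an independent set of size $Bm$ that avoids $Z$. So $\Delta(G,Z)=0$.

Now let $\varphi$ be $\delta$-unsatisfiable, and let $I$ be an independent set of $G-Z$. Let $S$ be the set of clauses $i$ for which $I$ meets some $A_{i,\ell}$. The literals involved contain no opposite pair, so $|S|\le(1-\delta)m$. In particular, $\min\{|S|,m-|S|\}\ge\delta|S|$.

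Let $\Gamma$ consist of $S$ and its neighbors in $R_m$. Fact 2 gives $|\Gamma\setminus S|\ge h\delta|S|/D$. By the choice of $B$,

$$(B-1)|\Gamma|\ge B|S|. \tag{8}$$

The set $I$ avoids $U_j$ for every $j\in\Gamma$, and each $U_j\setminus Z$ has at least $B-1$ vertices. Therefore

$$|I|\le B|S|+\sum_{j\notin\Gamma}|U_j\setminus Z|\le B|S|+(Bm-k)-(B-1)|\Gamma|\le Bm-k,$$

where the last step uses (8). So $\Delta(G,Z)=k$. □

**Theorem 3.** *There is a constant $c$ with the following property. Let $\eta>0$, and let $k=k(n)$ be polynomial-time computable with $1\le k\le n/c$. Unless **P** = **NP**, neither MaxTSP+$k$ nor MaxTSP−$k$ is approximable in polynomial time within*

$$1-\frac{2k}{n+c\,(k+n^\eta)},$$

*even if all distances are 1 or 2.*

*Proof.* Put $c=150c_0$, and fix an integer $r\ge\max\{2,1/\eta\}$. Let $\varphi$ be a formula with $p$ clauses. We may assume that $p$ is large. Put $n=p^r$ and $k=k(n)$.

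Take $\lceil k/p\rceil$ copies of $\varphi$ on disjoint sets of variables. This preserves both satisfiability and $\delta$-unsatisfiability, and gives $m$ clauses with $k\le m\le k+p$. Lemma 4 yields $G$ and $Z$, where $G$ has $e\le c_0(k+p)$ edges. For $n\ge c^2$ we have

$$75e\le\frac c2\,(k+\sqrt n)\le n.$$

So Lemma 3 applies to either problem, and $M\le n+72e<n+c(k+n^\eta)$.

If $\varphi$ is $\delta$-unsatisfiable, every final tour has length at most $M-2k$. If $\varphi$ is satisfiable, the final optimum is $M$, and an algorithm with the stated ratio returns a tour longer than $(1-2k/M)M=M-2k$. Such an algorithm would decide the problem of Fact 1. □

**Corollary 1.** *Let $k=k(n)$ be polynomial-time computable with $1\le k=o(n)$. Metric MaxTSP+$k$ and MaxTSP−$k$ are approximable within $1-2k/n$. Unless **P** = **NP**, neither is approximable within $1-(2-\varepsilon)k/n$ for any fixed $\varepsilon>0$.*

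*Proof.* Apply Theorems 1, 2 and 3. With $\eta=1/2$, the denominator in Theorem 3 is $(1+o(1))n$. □

For $n^\eta\le k\le n/c$, the three theorems say more: the achievable ratio and the hard ratio both have the form $1-2k/(n+\Theta(k))$.

**Corollary 2.** *Metric MaxTSP+$k$ and MaxTSP−$k$ admit a PTAS when $k=o(n)$. Unless **P** = **NP**, neither admits one when $k=\lceil\beta n\rceil$ for a fixed rational $\beta>0$.*

*Proof.* Let $k=o(n)$ and $\varepsilon>0$. The instances with $2k/n>\varepsilon$ have a bounded number of nodes and can be solved exactly. Theorems 1 and 2 handle the others.

For $k=\lceil\beta n\rceil$, use the construction of Theorem 3 with $k'=\min\{k,\lfloor n/c\rfloor\}$ modified nodes. Add to $X$ another $k-k'$ nodes, isolated in the heavy graph. By (2), we still know an initial optimum tour, and the final optima in the two cases still differ by $2k'=\Omega(n)$. Both optima are $O(n)$, so their ratio is bounded away from 1. □

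### 5.3 A fixed initial instance

In the proof of Theorem 3, the formula is encoded in the initial instance. One might therefore hope to do better by storing more than a tour when that instance is solved. Say that an algorithm *uses advice* if it also receives a string of polynomial length that depends on the initial instance in an arbitrary way. The string may not depend on the distances of the inserted nodes, or on the choice of the deleted nodes.

We now encode the formula entirely in the modification. Listing all possible clauses in advance is a standard device [10, 15], and the graph below is a variant of the one in [9].

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $\gamma>0$, and let $k=k(n)$ be polynomial-time computable with $n^\gamma\le k\le n^{1-\gamma}$. For each of MaxTSP+$k$ and MaxTSP−$k$ with distances 1 and 2, achieving ratio $1-(2-\varepsilon)k/n$ is **NP**-hard even on a fixed sequence of initial instances, one for each large $n$. Unless **NP** ⊆ **P**/poly, no polynomial algorithm using advice achieves this ratio.*

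*Proof.* Fix an integer $t\ge1$ with $(1-\delta)^t\le\varepsilon/8$. For $p\ge3$, a *numbered clause* is a pair $(i,C)$, where $1\le i\le p$ and $C$ is a clause of three literals over $p$ fixed variables. There are at most $8p^4$ numbered clauses.

We define a graph $G_p$. For each $t$-tuple $\pi$ of numbered clauses that can be satisfied simultaneously, create a clique $K_\pi$. It contains a vertex $z_\pi$, and one *choice vertex* for each way of selecting a literal from every entry of $\pi$ with no opposite pair. Join two choice vertices in different cliques if one selects a literal and the other selects its opposite.

The graph $G_p$ has no isolated vertex. It has at most $p^b$ edges, for a constant $b\ge t$. The vertices $z_\pi$ are independent and meet every clique $K_\pi$, so they form a maximum independent set.

Fix an integer $r\ge2b/\gamma$. For each large $n$, put $p=\lfloor n^{1/r}\rfloor$ and let $G$ consist of $k$ disjoint copies of $G_p$. It has $e\le kp^b\le n^{1-\gamma/2}$ edges. Lemma 3 therefore gives an initial instance and an optimum tour that depend only on $n$, with $M\le(1+o(1))n$.

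Let $\varphi$ be a formula with a large number $p$ of clauses, and take $n=p^r$. Since $\varphi$ has $3p/5$ variables, we can view it as a set of $p$ numbered clauses. These form $s=p^t\le\sqrt k$ tuples. If one of the tuples cannot be satisfied, we know that $\varphi$ is unsatisfiable. Otherwise, define $Z$ as follows. In each of the first $\lfloor k/s\rfloor$ copies of $G_p$, take the vertices $z_\pi$ of all $s$ tuples. In the next copy, take as many of these vertices as are needed to reach $|Z|=k$.

If $\varphi$ is satisfiable, fix a satisfying assignment. In the known independent set, replace each $z_\pi\in Z$ by a choice vertex of its clique whose literals are true. The result is independent, so $\Delta(G,Z)=0$ and the final optimum is $M$. For large $n$, an algorithm with the stated ratio returns a tour of length at least

$$M-(2-\varepsilon)kM/n>M-(2-\varepsilon/2)k.$$

If $\varphi$ is $\delta$-unsatisfiable, consider an independent set of $G-Z$ and one of the first $\lfloor k/s\rfloor$ copies. The literals selected in this copy extend to an assignment, which satisfies at most $(1-\delta)^ts\le\varepsilon s/8$ of the $s$ tuples. The set therefore misses at least $(1-\varepsilon/8)s$ cliques of this copy. For large $n$,

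$$\Delta(G,Z)\ge(1-\varepsilon/8)(k-s)\ge(1-\varepsilon/4)k,$$

and every final tour has length at most $M-(2-\varepsilon/2)k$.

The algorithm thus distinguishes the two cases of Fact 1. The initial instance depends on $\varphi$ only through $p$, and so does any advice. An algorithm using advice would therefore give **NP** ⊆ **P**/poly. □

## 6 Conclusion

For metric MaxTSP and polynomial-time computable $k=o(n)$, inserting or deleting $k$ nodes costs a relative error asymptotic to $2k/n$ in the worst case, assuming **P** ≠ **NP**. Simple local rules attain this bound. In particular, the old optimum is as useful after deletions as after insertions.

Two questions remain open. When $k=\lceil\beta n\rceil$ with $\beta$ small, our bounds place the threshold at $1-2\beta+\Theta(\beta^2)$, but do not give its exact value. Also, Theorem 4 needs some lower bound on $k$: for constant $k$, a table of polynomial size lists an optimum tour for every possible deletion (compare [15]). We do not know at which growth rate of $k$ advice ceases to help.

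## Appendix

**Proof of Lemma 2.** We follow the reduction from vertex cover to hamiltonian cycle [11], with the gadget of [12]. Here we must account exactly for paths that end inside gadgets.

*Construction.* For each edge $f=uv$ of $G$, the gadget $Q_f$ consists of two paths $(u^f_1,\dots,u^f_6)$ and $(v^f_1,\dots,v^f_6)$, called its *rows*, together with the four edges

$$(u^f_1,v^f_3),\quad(v^f_1,u^f_3),\quad(u^f_6,v^f_4),\quad(v^f_6,u^f_4).$$

Its *corners* are the four nodes with index 1 or 6.

For each vertex $u$ of $G$, order its incident edges as $f_1,\dots,f_g$, and add the *links* $(u_6^{f_j},u_1^{f_{j+1}})$ for $1\le j<g$. Call $u_1^{f_1}$ the *port* of $u$.

The graph $H(G,Y)$ consists of two disjoint copies of this graph and, for each $y\in Y$, a node $x_y$ adjacent to the port of $y$ in both copies. Property 1 is clear. Only corners have edges leaving their gadget, and each corner has at most one such edge.

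*Paths in one gadget.* We omit the superscript $f$. The gadget has the hamiltonian path

$$(u_1,u_2,u_3,v_1,v_2,v_3,v_4,v_5,v_6,u_4,u_5,u_6). \tag{9}$$

It has no hamiltonian path between corners of different rows. To see this, take a hamiltonian path whose ends are corners. By symmetry, assume that one end is $u_1$. The nodes $u_2,u_5,v_2,v_5$ have degree two, so the path uses all their edges. Since $u_1$ is an end, $(u_1,v_3)$ is unused, and hence $(v_3,v_4)$ is used. Then $v_4$ already has two edges, so $(u_6,v_4)$ is unused. Thus $u_6$ is the other end.

*A large forest.* Let $C$ be a minimum vertex cover of $G-Y$, so that $C\cup Y$ covers $G$. In each copy, and for each $u\in C\cup Y$, build a path that starts at the port of $u$ and follows the links of $u$. In the gadget of an edge $uv$, this path uses the row of $u$ if $v\in C\cup Y$, and the path (9) otherwise.

These $|C|+|Y|$ paths partition the $12e$ nodes of the copy. For each $y\in Y$, join its two paths through $x_y$. We obtain a linear forest with

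$$2(12e-|C|-|Y|)+2|Y|=24e-2\tau(G-Y)$$

edges. Properties 2 and 3 follow once we show that no linear forest is larger.

*No larger forest.* Let $F$ be a linear forest of $H(G,Y)$, and fix one of the two copies. Let $F_1$ be the set of edges of $F$ with an end in this copy, and let $a$ be the number of these edges that contain a node $x_y$. It suffices to prove that $|F_1|\le12e-\tau(G-Y)$.

Define the *deficit* of a gadget $Q$ as $\sum_{w\in Q}(2-\deg_F w)$. The total deficit of the copy is

$$24e-2|F_1|+a. \tag{10}$$

A corner is *active* if $F$ contains an edge leaving the gadget at that corner. A row is *unbalanced* if exactly one of its corners is active.

Suppose that a gadget has $\sigma$ active corners, and that $F$ induces $\kappa\ge1$ paths on it, counting single nodes. Its deficit is then $2\kappa-\sigma\ge0$. Consequently:

- If no corner is active, the deficit is at least 2.
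- If exactly one row is unbalanced, then $\sigma$ is odd and the deficit is at least 1.
- If both rows are unbalanced, then $\sigma=2$ and the deficit is at least 2. Otherwise we would have $\kappa=1$ and deficit 0, giving a hamiltonian path of the gadget between corners of different rows.

Let $A$ be the set of vertices $u$ of $G$ that have an active corner in one of their rows. Let $q$ be the number of edges of $G$ with no end in $A$. The gadgets of these edges have no active corner. The total deficit is therefore at least $2q$ plus the number of unbalanced rows.

Fix $u\in A$, with incident edges $f_1,\dots,f_g$, and define bits $b_0,\dots,b_g$. Put $b_0=1$ exactly when $u\in Y$ and $F$ joins the port of $u$ to $x_u$. For $1\le j<g$, put $b_j=1$ exactly when the $j$th link of $u$ is in $F$. Put $b_g=0$.

The row of $u$ in $Q_{f_j}$ is unbalanced exactly when $b_{j-1}\ne b_j$. Some bit equals 1, so $u$ has at least $2-b_0$ unbalanced rows. Summing over $A$ gives at least $2|A|-a$ unbalanced rows. Comparing with (10), we get

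$$24e-2|F_1|+a\ge2q+2|A|-a.$$

Since $a\le|A\cap Y|$, it follows that

$$|F_1|\le12e-\big(|A\setminus Y|+q\big).$$

The set $A\setminus Y$ covers all but at most $q$ edges of $G-Y$. Hence $|A\setminus Y|+q\ge\tau(G-Y)$, as required. □
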